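# Instance-Optimal Kernelized Normalizing Constant Estimation: One Complexity Formula from Quadrature to Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many black-box queries are needed to estimate $Z=\int e^{-\lambda f}d\mu$ for *each individual function* $f$, when the estimate must be reliable throughout a Matérn RKHS ball. The answer is a weighted count of the dyadic cubes on which a small bump would noticeably change $Z$. Under constant noise, this count determines the optimal expected number of queries up to constant factors, uniformly in the function, base measure, temperature, accuracy and confidence. At every noise level, including zero, it does so up to one logarithmic factor at fixed confidence. We give a single algorithm that attains the count for all functions up to a squared logarithm, and prove that the exponent two cannot be reduced. As consequences, the cost of estimating $Z$ is governed by a Rényi entropy of the Gibbs measure at high accuracy, and by the learning coefficient of $f$ at low temperature when $\nu\le2$. For $\nu\ge 2$ and a non-degenerate minimum, $O(\log\lambda)$ noiseless queries suffice, whereas the worst case is polynomial in $\lambda$.

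## 1 Introduction

Normalizing constant (NC) estimation underlies Bayesian model comparison and the computation of free energies. Cai and Scarlett (2024) studied it for an energy $f$ that lies in a Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) and is observed through noisy queries. Their worst-case bounds resemble those of Bayesian quadrature (BQ) when the inverse temperature $\lambda$ is small, and those of Bayesian optimization (BO) when it is large.

Worst-case bounds say little about the usual reason for taking $\lambda$ large, which is that the Gibbs measure $\pi\propto e^{-\lambda f}\mu$ concentrates. The hard functions behind those bounds are almost flat. One would like to know how much can be saved on a given energy landscape, and where the queries should go.

In this paper, we answer both questions using one definition. Let $B$ be the norm bound, $\sigma^2$ the noise variance, and $\epsilon$ the target error in $\log Z$. Call a dyadic cube of side $h$ *influential* if lowering $f$ by $Bh^\nu$ on that cube raises $\log Z$ by more than $\epsilon$. Our findings are as follows.

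- When $\sigma\ge B$, the optimal expected number of queries at any $f$ of norm at most $B/2$, with error probability $\delta$, is
$$\Theta\bigg(\Big(\frac{\lambda^2\sigma^2}{\epsilon^2}+\sum_{Q\text{ influential}}\frac{\sigma^2}{B^2h_Q^{2\nu}}\Big)\log\frac1\delta\bigg).$$
The implied constants depend only on the kernel and the dimension. For smaller $\sigma$ we add the number of influential cubes, and the result is tight up to one logarithm at fixed $\delta$.
- One algorithm attains this bound for all $f$ up to a factor $\log^2(\lambda B/\epsilon)$. The factor disappears in the noiseless setting and at high confidence.
- The squared logarithm is necessary, up to $\log\log$ factors.

Table 1 lists some consequences.

| Energy | $\sigma=0$ | $\sigma=\Theta(1)$ |
|---|---|---|
| $f=0$ | $\Theta\big((\lambda/\log\lambda)^{d/\nu}\big)$ | $\Theta\big((\lambda/\log\lambda)^{2+d/\nu}\big)$ |
| Learning coefficient $\kappa$, $\nu\le2$ | $\lambda^{d/\nu-\kappa+o(1)}$ | $\lambda^{2+d/\nu-\kappa+o(1)}$ |
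| Non-degenerate minimum, $\nu\ge2$ | $O(\log\lambda)$ | $\Theta(\lambda^2)$ |

*Table 1: Optimal number of queries in dimension $d$, for uniform $\mu$, fixed $(\epsilon,\delta)$ and $\lambda\to\infty$. See Section 6.*

## 2 Related Work

**Normalizing constants.** The closest works are Cai and Scarlett (2024) and, for noiseless $C^m$ energies, Holzmüller and Bach (2025). Both give worst-case bounds. We reuse their idea of correcting a surrogate by a multiplicative Monte Carlo residual, and the log-normal noise correction of the former. Block and Shetty (2026) give distribution-dependent bounds when points are drawn from a fixed proposal. To our knowledge, matching function-by-function bounds for adaptively chosen queries were not known.

**Adaptive quadrature.** Kanagawa and Hennig (2019) prove convergence of adaptive BQ, but their rates do not show a gain from adaptivity. Our refinement rule resembles the acquisition function of Chai and Garnett (2019). Baran, Demaine and Katz (2008) study instance-wise optimal integration of univariate Lipschitz functions. Dyadic partitions for Sobolev approximation go back to Birman and Solomjak (1967), and designs that follow a power of a known weight to Sacks and Ylvisaker (1966).

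**Certified optimization and bandits.** Instance-dependent bounds for certified Lipschitz optimization are given by Bachoc, Cesari and Gerchinovitz (2021), de Montbrun and Gerchinovitz (2024) and Zhao (2026). Their multiscale counts are zero-temperature analogues of ours. At positive temperature, cubes that are individually unimportant can together carry all of $Z$, so they cannot be eliminated. Baharav et al. (2022) estimate smooth functions of finitely many arm means. In best-arm identification, not knowing the instance costs only entropy and iterated-logarithm terms (Chen, Li and Qiao 2017; Aronow, Kallus and Lopatto 2026). The larger cost found here comes from a counting problem related to that of Lee and Valiant (2021).

## 3 Problem Setup

Let $D=[0,1]^d$, and let $\mathcal H^\nu(B)$ be the ball of radius $B$ in the RKHS on $D$ of the Matérn kernel with smoothness $\nu>0$ and lengthscale $l$. A query at $\mathbf x$ returns $f(\mathbf x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. For a Borel probability measure $\mu$ on $D$ and $\lambda>0$, set
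$$Z(f)=\int_De^{-\lambda f}d\mu,\qquad d\pi=e^{-\lambda f}d\mu/Z(f).$$
Everything except $f$ is known to the algorithm. We count only queries, and allow exact integration of, and sampling from, known functions.

A randomized adaptive algorithm is *$(\epsilon,\delta)$-correct* if, for every $f\in\mathcal H^\nu(B)$, it stops almost surely and its output satisfies $|\log(\hat Z/Z(f))|\le\epsilon$ with probability at least $1-\delta$. For $\epsilon\le1/2$, this is relative error up to a constant factor. With $T$ denoting the number of queries, we study
$$T^*(f)=\inf\big\{\mathbb E_f[T]:\text{ the algorithm is }(\epsilon,\delta)\text{-correct}\big\}.$$
The algorithm in this infimum may be designed with $f$ in mind, but must be correct on the whole ball.

Unless stated otherwise, constants $c,C>0$ depend only on $(\nu,d,l)$. We assume $\delta\le1/4$ and $\epsilon\le c_0\lambda B$ for a small constant $c_0\le1/e$. (If $\epsilon\ge\lambda B$, no queries are needed.) We write
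$$\tau=\lambda\sigma,\qquad L=\log\frac1\delta,\qquad\Lambda=\log\frac{\lambda B}\epsilon,\qquad\psi(u)=e^u-1.$$

**Influential cubes.** The dyadic cubes of level $j\ge0$ have side $2^{-j}$. They are half-open except at the upper faces of $D$, so that each level partitions $D$. Cubes of $\mu$-measure zero are ignored. For $Q$ of level $j$, let $h_Q=2^{-j}$, $\pi_Q=\pi(Q)$ and $b_Q=b_j=\lambda B2^{-j\nu}$. The cube is *influential* if
$$\pi_Q\,\psi(b_Q)>\psi(\epsilon).\tag{1}$$
Let $N_j$ be the number of influential cubes of level $j$. Then $N_0=1$, and $N_j=0$ once $b_j\le\epsilon$. Our complexity measures are
$$N=\sum_jN_j,\qquad N_{\max}=\max_jN_j,\qquad H=\frac{\tau^2}{\epsilon^2}+\tau^2\sum_j\frac{N_j}{b_j^2},\qquad H_0=\tau^2\sum_j\frac{N_j}{1+b_j^2}.$$
They satisfy $N\le C\Lambda N_{\max}$ and $H_0\le H$. If $\sigma\ge B$, then also $N\le H$.

Condition (1) makes the bridge between BQ and BO explicit. Take $\mu$ uniform and $\epsilon=\lambda r$, so that $r$ is the error in the free energy.

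- As $\lambda\to0$, it becomes $\mu(Q)Bh_Q^\nu>r$. A bump on $Q$ changes the *integral* of $f$ by more than $r$.
- As $\lambda\to\infty$, it becomes $\inf_Qf-Bh_Q^\nu<\min f-r$. A bump on $Q$ changes the *minimum* of $f$ by more than $r$.

## 4 Lower Bounds

**Theorem 1** *(Instance-Wise Lower Bound).* For every $\mu$, $\lambda$, $\sigma$ and $f\in\mathcal H^\nu(B/2)$,
$$T^*(f)\ge c\,(N_{\max}+HL).$$

The restriction to $\mathcal H^\nu(B/2)$ leaves room to perturb $f$. The proof is local: a correct algorithm must spend $\Omega(1+L\tau^2/b_Q^2)$ queries near each influential cube $Q$. In general $N_{\max}$ cannot be replaced by $N$. For a point mass $\mu$ and $\sigma=0$, one query suffices, while $N=\Theta(\Lambda)$.

Next, we show that no single algorithm attains $O(T^*(f))$ for all $f$.

**Theorem 2** *(Cost of Not Knowing the Function).* Let $B=\sigma=1$ and $\delta=1/4$. For all sufficiently small $\epsilon$, there are a finitely supported $\mu$ and a value $\lambda$ with $\Lambda=\Theta(\log\frac1\epsilon)$ such that the following holds. For every $(\epsilon,\delta)$-correct algorithm, some $f\in\mathcal H^\nu(1/2)$ satisfies
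$$\mathbb E_f[T]\ge c\Big(\frac{\Lambda}{\log\Lambda}\Big)^2\,T^*(f).$$

In the hard instances, about half of the Gibbs mass lies in rare, shallow wells. An algorithm that knows their positions can verify them cheaply, whereas one that does not must search for them in order to count them.

## 5 Upper Bounds

We work with $g=-\lambda f$, which is observed with noise variance $\tau^2$. Let $s=\nu+d/2$. Fix a tensor grid in $(0,1)^d$ with $\lceil s\rceil$ points per axis, and call its rescaled copy in $Q$ the *nodes* of $Q$. To *fit $Q$ with $n$ repetitions*, we query each node $n$ times, let $\hat g_Q$ be the tensor polynomial interpolating the averages, and set $\hat Z_Q=\int_Qe^{\hat g_Q}d\mu$. Define
$$q_Q=\frac1{1+b_Q^2},\qquad n_0=1+\lceil\tau^2\rceil,\qquad t=\frac\tau{\sqrt{n_0}}\le1,\qquad\beta=4\epsilon+4\log\frac{100}{\min\{\epsilon,1\}}.$$
The constants $K,C_1,C_2,C_3$ below are chosen in Appendix B.

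---

**Algorithm 1: Refine, refit and correct**

1. **Refine.** Set $\mathcal A_0=\{D\}$. For $j=0,1,\dots$, while $\mathcal A_j\ne\emptyset$, fit every $Q\in\mathcal A_j$ with $1+\lceil C_1\tau^2(L+\Lambda)q_Q\rceil$ repetitions. If
$$\hat Z_Q\,\psi(4Kb_j)>\psi(\epsilon)\sum_{Q'\in\mathcal A_j}\hat Z_{Q'},\tag{2}$$
*split* $Q$ by putting its children in $\mathcal A_{j+1}$. Otherwise $Q$ is a *leaf*. A leaf is *coarse* if $Kb_Q\ge\beta$, and *fine* otherwise.

2. **Refit.** If $\epsilon\le1$, fit each fine leaf afresh with $n_0+\lceil L\tau^2/b_Q^2\rceil$ repetitions. Let $\hat Z_{\rm fine}$ be the sum of $\hat Z_Q$ over fine leaves.

3. **Correct.** For coarse leaves, set $m_Q=q_Q$. For fine leaves, set $m_Q=q_Q+C_2t^2\epsilon^{-2}\hat Z_Q/\hat Z_{\rm fine}$ if $\epsilon\le1$, and $m_Q=0$ otherwise. In each leaf, draw a Poisson$(m_Q)$ number of independent points $\mathbf x_i$ from $e^{\hat g_Q}\mu|_Q/\hat Z_Q$. Let $\bar y_i$ be the average of $n_0$ observations of $g(\mathbf x_i)$, and form
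$$Y=\sum_{\text{leaves }Q}\hat Z_Q\Big(1+\frac1{m_Q}\sum_i\big(e^{\bar y_i-\hat g_Q(\mathbf x_i)-t^2/2}-1\big)\Big),$$
omitting the correction when $m_Q=0$.

4. **Output** the median of $\lceil C_3L\rceil$ independent runs of Step 3 (or $1$ if the median is not positive).

---

**Theorem 3** *(Upper Bound for a Single Algorithm).* Algorithm 1 is $(\epsilon,\delta)$-correct, and for every $f\in\mathcal H^\nu(B)$,
$$\mathbb E_f[T]\le C\big((N+H)L+\Lambda^2H_0\big).$$

Step 1 only ensures that each leaf, on its own, has small influence. This is enough because the RKHS norm bounds the *sum of squares* of the normalized interpolation errors, and Step 3 turns those errors into independent centered variables.

The last term can be removed at any prescribed function.

**Theorem 4** *(Matching Upper Bound).* For every $f\in\mathcal H^\nu(B)$, we have $T^*(f)\le C(N+H)L$.

Comparing with Section 4 gives the following for all $f\in\mathcal H^\nu(B/2)$.

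- If $\sigma\ge B$, then $T^*(f)=\Theta(HL)$. The same holds for any fixed ratio $\sigma/B>0$, with constants depending on that ratio. If also $L\ge\Lambda^2$, Algorithm 1 is optimal up to a constant for all such $f$ at once.
- If $\sigma=0$ and $\delta$ is fixed, Algorithm 1 is optimal up to a factor $O(\Lambda)$, and up to a constant whenever $N=O(N_{\max})$.
- For any $\sigma$ and fixed $\delta$, Algorithm 1 is optimal up to a factor $O(\Lambda^2)$. By Theorem 2, the best possible factor is $\Lambda^{2-o(1)}$.

## 6 Examples

Throughout this section, $\mu$ is uniform, $B=1$, $f\in\mathcal H^\nu(1/2)$, $\epsilon\le1$ and $\delta=1/4$. Let $\gamma=d/(\nu+d)$.

**Corollary 1** *(High Accuracy).* Let $\sigma=0$, let $p$ be the density of $\pi$, and let $U$ be a dyadic cube. For all $\epsilon$ below a threshold depending on $(f,\lambda,U)$, every correct algorithm makes at least $c(\lambda/\epsilon)^\gamma\int_Up^\gamma$ queries in $U$ on average. Algorithm 1 makes at most $C(\lambda/\epsilon)^\gamma\int_Dp^\gamma$ queries in total on average.

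Here $c$ and $C$ do not depend on $f$ or $\lambda$. The cost is therefore set by the Rényi entropy of $\pi$ of order $\gamma$, and the queries must cover the tempered density $p^\gamma$. In the next two results, constants may depend on $f$.

**Corollary 2** *(Non-Degenerate Minimum).* Suppose that $\nu\ge2$, $\lambda\ge1$, and $f(\mathbf x)-f(\mathbf x^*)=\Theta(\|\mathbf x-\mathbf x^*\|^2)$ on $D$. With $M=(\lambda^{1-\nu/2}/\epsilon)^\gamma$,
$$c\Big(M+\frac{\lambda^2\sigma^2}{\epsilon^2}\Big)\le T^*(f)\le C\Big(\Lambda+M+\frac{\lambda^2\sigma^2}{\epsilon^2}\Big).$$
For $\sigma=0$, Algorithm 1 attains the upper bound.

For $\nu>2$, the term $M$ *decreases* with $\lambda$. As long as it dominates, lowering the temperature makes the problem easier, in contrast with the worst case.

**Corollary 3** *(Singular Minima).* Suppose that $\nu\le2$, $f\in C^2(D)$, all minimizers of $f$ are interior, and $\mu\{f\le\min f+u\}=u^{\kappa+o(1)}$ as $u\to0$. For fixed $\epsilon$ and $\lambda\to\infty$, both $T^*(f)$ and the expected cost of Algorithm 1 are
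$$(1+\lambda^2\sigma^2)\,\lambda^{d/\nu-\kappa+o(1)}.$$

For real-analytic $f$, the exponent $\kappa$ exists and is the learning coefficient of Watanabe (2009).

**The worst case.** For every $f$ we have $N_j\le2^{jd}$, and $N_j\le2b_j/\epsilon$ when $b_j\le1$. Hence $N=O(\lambda^{d/\nu}+(\lambda/\epsilon)^\gamma)$ and $H_0=O(\tau^2(\lambda^{d/\nu}+1/\epsilon))$, while Lemma 3 below gives $H=O(H_0+\tau^2/\epsilon^2)$. Consider a budget $n$ and $\lambda=n^a$. With $O(n)$ expected queries, Algorithm 1 attains

- $\epsilon=\lambda n^{-\nu/d-1}$ when $\sigma=0$ and $a\le\nu/d$;
- $\epsilon=\lambda n^{-1/2}$ when $\sigma=1$ and $a<\nu/(2\nu+d)$.

These match the lower bounds of Cai and Scarlett (2024) throughout the ranges covered by their upper bounds at these two noise levels.

## 7 Conclusion

The influential cubes determine the cost of NC estimation for each function, across the whole range from quadrature to optimization. Some gaps remain. At low noise, the bounds on $T^*(f)$ differ by the ratio $N/N_{\max}=O(\Lambda)$ and in their dependence on $\delta$. Theorems 2 and 3 differ by a factor $(\log\Lambda)^2$, and we have proved Theorem 2 only for a discrete base measure. It would also be of interest to know whether a standard Gaussian process acquisition rule satisfies Theorem 3.

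---

# Appendix

## A Proofs of Lower Bounds

### A.1 Bump Functions and a Local Bound

The Matérn RKHS on $D$ consists of the restrictions of functions in the Sobolev space $W_2^s(\mathbb R^d)$, where $s=\nu+d/2$. Its norm is equivalent to the minimal Sobolev norm of an extension (Wendland 2005, Ch. 10).

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported in $(-2,2)^d$ and equals $1$ on $[-1,1]^d$. Let $\varphi_{\mathbf x,w}=\varphi((\cdot-\mathbf x)/w)$. Rescaling the Fourier transform gives, for a constant $C_\varphi\ge1$,
$$\|\varphi_{\mathbf x,w}\|_{\mathcal H^\nu}\le C_\varphi w^{-\nu},\qquad0<w\le1.\tag{3}$$
In particular, the constant function $1$ on $D$ has norm at most $C_\varphi$. We take $c_0\le1/(6C_\varphi)$. Let $T(U)$ be the number of queries made in a set $U$.

**Lemma 1.** Suppose that $f,f'\in\mathcal H^\nu(B)$ agree outside $U$, that $\lambda|f-f'|\le a$, and that $Z(f')>e^{2\epsilon}Z(f)$. Then every correct algorithm satisfies $\mathbb E_f[T(U)]\ge c(1+L\tau^2/a^2)$.

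*Proof.* Let $E$ be the event that the output is $\epsilon$-accurate for $f$. Then $\mathbb P_f(E)\ge1-\delta$ and $\mathbb P_{f'}(E)\le\delta$. The event $E\cap\{T(U)=0\}$ has the same probability under both functions. Hence $\mathbb P_f(T(U)\ge1)\ge1-2\delta\ge1/2$.

For $\sigma>0$, we use the usual change of measure (cf. Kaufmann, Cappé and Garivier 2016). By the chain rule, the KL divergence between the two laws of the transcript is at most $\mathbb E_f[T(U)]\,a^2/(2\tau^2)$. By data processing, it is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge L/4$. ∎

### A.2 Proof of Theorem 1

Lemma 1 with $f'=f-3\epsilon/\lambda$ gives
$$\mathbb E_f[T]\ge c(1+L\tau^2/\epsilon^2).\tag{4}$$
Let $R=(4C_\varphi)^{1/\nu}$. There are $O(1)$ influential cubes with $Rh_Q>1$, and each has $b_Q>\epsilon$. Their contribution to $N_{\max}+HL$ is therefore covered by (4).

Consider any other influential cube $Q$, with center $\mathbf x_Q$. Let $Q^*$ be the $\ell_\infty$ ball of radius $2Rh_Q$ around $\mathbf x_Q$. By (3), the function $f'=f-2Bh_Q^\nu\varphi_{\mathbf x_Q,Rh_Q}$ lies in $\mathcal H^\nu(B)$. By Jensen's inequality and (1),
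$$Z(f')/Z(f)\ge1+\pi_Q\psi(2b_Q)\ge\big(1+\pi_Q\psi(b_Q)\big)^2>e^{2\epsilon}.$$
Lemma 1 now yields
$$\mathbb E_f[T(Q^*)]\ge c(1+L\tau^2/b_Q^2).\tag{5}$$
At any one level, each point lies in $O(1)$ of the sets $Q^*$. Summing (5) over a level gives $\mathbb E_f[T]\ge cN_{\max}$.

To sum the noise terms over all levels, repeatedly select a smallest remaining cube $Q$, and delete every remaining $Q'$ such that $Q'^*$ meets $Q^*$. This deletes $O(1)$ cubes at the level of $Q$ and at each coarser level. Their weights $b_{Q'}^{-2}$ sum geometrically to $O(b_Q^{-2})$. Thus the selected cubes carry a constant fraction of the total weight, and their sets $Q^*$ are disjoint. Summing (5) over them and using (4) gives $\mathbb E_f[T]\ge cHL$. ∎

### A.3 Proof of Theorem 2

**Function class.** For a small constant $c_1$, let
$$G=\log^2(1/\epsilon),\qquad p=1/G,\qquad n=\lceil c_1G/\epsilon^2\rceil,\qquad\eta=\log(1+G),\qquad w=\frac1{4\lceil n^{1/d}\rceil}.$$
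Let $\mu$ be uniform on $n$ points $\mathbf x_i\in D$ whose pairwise $\ell_\infty$ distances are at least $4w$. Set $\lambda=2C_\varphi\eta nw^{-\nu}$, so that $\Lambda=\Theta(\log\frac1\epsilon)$. For $S\in\{0,1\}^n$, define
$$f_S=-\frac\eta\lambda\sum_iS_i\varphi_{\mathbf x_i,w},\qquad\text{so that}\qquad Z(f_S)=1+\frac1{np}\sum_iS_i.$$
The bumps have disjoint supports, and $f_S\in\mathcal H^\nu(1/2)$ by (3).

**Each function is individually easy.** A cube of side less than $4w$ contains at most one atom, so $\pi_Q\le(1+G)/n\le2\epsilon^2/c_1$. For small $\epsilon$, it can be influential only if $b_Q\ge\frac12\log\frac1\epsilon$. Larger cubes have $b_Q\ge\lambda w^\nu\ge n$, and so also satisfy this inequality. Since $N_j\le n$, we obtain $\sum_jN_j/b_j^2=O(n/G)=O(\epsilon^{-2})$. Theorem 4 then gives
$$T^*(f_S)=O(\lambda^2/\epsilon^2)\quad\text{for every }S.\tag{6}$$

**The class is hard.** We use a posterior variance argument, as do Cai and Scarlett (2024). Let the $S_i$ be independent Bernoulli$(p)$ variables, and suppose that a correct algorithm has $\mathbb E[T]\le n\lambda^2/(160\eta^2)$ under this prior. The likelihood factorizes over the bumps. Hence, given the transcript (including internal randomness), the $S_i$ are independent Bernoulli variables, say with means $p_i$.

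Fix $i$. Let $P^0,P^1$ be the laws of the transcript given $S_i=0,1$, let $r=dP^1/dP^0$, and let $T_i$ count the queries in the $i$-th support. Since $1-p+pr\ge p(1+r)$,
$$\mathbb E(p_i-p)^2=\int\frac{p^2(1-p)^2(r-1)^2}{1-p+pr}\,dP^0\le2p\int(\sqrt r-1)^2dP^0\le2p\,\mathrm{KL}(P^0\|P^1).$$
By convexity and the chain rule,
$$\mathrm{KL}(P^0\|P^1)\le\frac{\eta^2}{2\lambda^2}\mathbb E[T_i\mid S_i=0]\le\frac{\eta^2}{\lambda^2}\mathbb E[T_i].$$
Therefore $\mathbb E\sum_ip_i^2\le np^2+np/80\le np/40$ for small $\epsilon$, so $\sum_ip_i^2\le np/4$ with probability at least $0.9$. Moreover, $\sum_ip_i$ has mean $np\to\infty$ and variance at most $np$, so it exceeds $np/2$ with probability $1-o(1)$. It follows that, with probability at least $0.8$, the posterior variance $\sum_ip_i(1-p_i)$ of $\sum_iS_i$ is at least $np/4$.

On that event, the Berry–Esseen theorem shows that any interval of length $x$ has posterior probability $O((x+1)/\sqrt{np})$. We have $Z\le3$ with probability $1-o(1)$. In that case, success requires $|\hat Z-Z|\le6\epsilon$, which confines $\sum_iS_i$ to an interval of length $12\epsilon np$ determined by the transcript. The success probability is thus at most $0.2+O(\sqrt{c_1})+o(1)$, a contradiction for small $c_1$.

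Hence some $S$ has
$$\mathbb E_{f_S}[T]\ge\frac{n\lambda^2}{160\eta^2}=\Omega\Big(\frac{\lambda^2}{\epsilon^2}\cdot\frac{\Lambda^2}{\log^2\Lambda}\Big).$$
Comparing with (6) completes the proof. ∎

## B Proofs of Upper Bounds

### B.1 Interpolation and Counting

We repeatedly use the following, valid for $u,v\ge0$ and $\theta\in[0,1]$:
$$\psi(\theta u)\le\theta\psi(u),\qquad e^u\psi(v)\le\psi(u+v),\qquad ue^{u/2}\le\psi(u),\qquad1+u^2\le e^u.\tag{7}$$
Write $\|\cdot\|_Q$ for the supremum norm on $Q$, and $I_Q$ for interpolation at the nodes of $Q$. By scaling, there is a constant $\Gamma\ge1$ such that $\|I_Qv\|_Q$ is at most $\Gamma$ times the largest value of $|v|$ at a node.

**Lemma 2** *(Square-Summable Errors).* There is a constant $A$ with the following property. For $v\in\mathcal H^\nu(2B)$, define $a_Q$ by $\lambda\|v-I_Qv\|_Q=a_Qb_Q$. Then $\sum_Qa_Q^2\le A^2$ over any family of disjoint dyadic cubes.

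*Proof.* Let $|\cdot|_{s,Q}$ be the Sobolev seminorm of order $s$ on $Q$, in Slobodeckij form if $s$ is not an integer. By the Bramble–Hilbert lemma (Dupont and Scott 1980, including fractional orders), the $W_2^s(D)$ distance from any $u$ to the polynomials of degree at most $\lceil s\rceil-1$ is at most $C|u|_{s,D}$. These polynomials are reproduced by $I_D$, and $s>d/2$. Sobolev embedding therefore gives $\|u-I_Du\|_D\le C|u|_{s,D}$.

After rescaling, $\|v-I_Qv\|_Q\le Ch_Q^\nu|v|_{s,Q}$. Finally, $|v|_{s,Q}^2$ is the integral of a fixed nonnegative function over $Q$ or $Q\times Q$. Hence $\sum_Q|v|_{s,Q}^2\le|v|_{s,D}^2\le CB^2$. ∎

We now fix $A_1=A+2\Gamma+1$ and $K=1000A_1^2$. For a constant $K'\ge1$, call $Q$ *$K'$-influential* if $\pi_Q\psi(K'b_Q)>\psi(\epsilon)$.

**Lemma 3** *(Counting).* The following hold with constants depending also on $K'$.

(a) Let $\mathcal S$ consist of $D$ and all children of $K'$-influential cubes. If $w(b)$ is any of $1$, $b^{-2}$ and $(1+b^2)^{-1}$, then $\sum_{Q\in\mathcal S}w(b_Q)\le C\sum_jN_jw(b_j)$.

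(b) If $n_j$ are integers with $0\le n_j\le\psi(K'b_j)/\psi(\epsilon)$, then $\sum_jn_jb_j^{-2}\le C\big(\epsilon^{-2}+\sum_jn_j(1+b_j^2)^{-1}\big)$.

*Proof.* (a) Let $k=\lceil\nu^{-1}\log_2K'\rceil$. The $k$-th ancestor of a $K'$-influential cube is influential, because its mass is no smaller and its value of $b$ is at least $K'$ times larger. Map each $Q\in\mathcal S$ to its $(k+1)$-th ancestor, or to $D$ if there is none. The image is influential, each cube has $O(1)$ preimages, and weights change by a bounded factor.

(b) Terms with $b_j>1$ are covered by the last sum. For the others, $n_j\le\psi(K')b_j/\epsilon$, and $n_j=0$ unless $b_j\ge\epsilon/K'$. They sum geometrically to $O(\epsilon^{-2})$. ∎

### B.2 Analysis of the Refinement Step

By (2), at most $\psi(4Kb_j)/\psi(\epsilon)$ cubes are split at level $j$, and none once $4Kb_j\le\epsilon$. So every visited cube has $b_Q\ge c\epsilon$, and only $e^{O(\Lambda)}$ cubes can be visited.

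Let $\mathcal E$ be the event that every node average in Step 1 has error at most $(1+b_Q)/(8\Gamma)$. Each average violates this with probability at most $2\exp(-C_1(L+\Lambda)/(128\Gamma^2))$. Given any constant $C'$, a union bound shows that for large enough $C_1$,
$$\mathbb P(\mathcal E^c)\le\tfrac\delta4e^{-C'\Lambda}.\tag{8}$$
On $\mathcal E$, Lemma 2 shows that the fits of Step 1 satisfy
$$\|g-\hat g_Q\|_Q\le A_1b_Q+\tfrac18.\tag{9}$$

**Lemma 4** *(Refinement).* On $\mathcal E$, every leaf satisfies
$$\pi_Q\psi(Kb_Q)\le\psi(\epsilon),\tag{10}$$
and the set $\mathcal V$ of visited cubes satisfies
$$|\mathcal V|\le CN,\qquad\tau^2\sum_{Q\in\mathcal V}q_Q\le CH_0,\qquad\tau^2\sum_{Q\in\mathcal V}b_Q^{-2}\le CH.$$

*Proof.* Let $\omega_j=\sum_{Q\in\mathcal A_j}\pi_Q\le1$. By (9), the ratio $\hat Z_Q/\sum_{Q'\in\mathcal A_j}\hat Z_{Q'}$ is within a factor $2e^{Kb_j}$ of $\pi_Q/\omega_j$. For a leaf, (2) fails, so by (7),
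$$\psi(\epsilon)\ge\tfrac12e^{-Kb_j}\pi_Q\psi(4Kb_j)\ge\pi_Q\psi(Kb_j).$$
This is (10). If instead $Q$ is split and $\omega_j\ge1/2$, then
$$\psi(\epsilon)<4e^{Kb_j}\pi_Q\psi(4Kb_j)\le\pi_Q\psi(20Kb_j),$$
so $Q$ is $20K$-influential.

Give each cube the weight $w(b_Q)$, where $w(b)$ is $1$ or $(1+b^2)^{-1}$, and let $W=\sum_jN_jw(b_j)$. Let $j_0$ be the first level with $\omega_{j_0}<1/2$, and set $j_1=j_0+\lceil2/\nu\rceil$. By Lemma 3(a), the visited cubes of level at most $j_0$ have total weight $O(W)$. Since $|\mathcal A_{j+1}|\le2^d|\mathcal A_j|$, the same holds up to level $j_1$.

Beyond this point the algorithm may split cubes unnecessarily, because (2) ignores the mass of earlier leaves. We charge those splits to the earlier leaves. Let $X$ be the total weight of visited cubes of level above $j_1$, and let $Q$ be any leaf of level below $j_0$. Then $4b_{j_1}\le b_Q$, and
$$X\le\frac C{\psi(\epsilon)}\sum_{j\ge j_1}\psi(4Kb_j)w(b_j)\le\frac{C\psi(Kb_Q)w(b_Q)}{\psi(\epsilon)}\le\frac{Cw(b_Q)}{\pi_Q}.\tag{11}$$
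For $w=1$, the middle step is a geometric sum by (7). For the other weight, $\psi(u)/(1+u^2)$ is within absolute constant factors of $\chi(u)=\sum_{i\ge3}u^{i-2}/i!$. As $\chi(\theta u)\le\theta\chi(u)$, the same argument applies. The last step uses (10).

The leaves of level below $j_0$ have total mass above $1/2$ and total weight $O(W)$. Multiplying (11) by $\pi_Q$ and summing over them gives $X=O(W)$. This proves the first two bounds. The third follows by applying Lemma 3(b) to the split cubes, since every visited cube other than $D$ is a child of one. ∎

### B.3 Proof of Theorem 3

**Number of queries.** On $\mathcal E$, Lemma 4 bounds the cost of Step 1 by $O(N+(L+\Lambda)H_0)$.

When $\epsilon\le1$, fine leaves have $b_Q\le\min\{\lambda B,\beta/K\}=O(\Lambda)$, so $1\le C\Lambda^2q_Q$. Step 2 therefore costs $O(N+\Lambda^2H_0+LH)$.

Since $n_0t^2=\tau^2$, one run of Step 3 has expected cost at most $n_0\sum_Qq_Q+C_2\tau^2/\epsilon^2=O(N+H)$.

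Outside $\mathcal E$, the conditional expected cost is at most $Ce^{O(\Lambda)}L(1+\tau^2/\epsilon^2)$, where the exponent does not depend on $C_1$. By (8), its contribution is $O((N+H)L)$. This proves the cost bound.

**Variance of the correction.** Condition on Steps 1 and 2, and assume $\mathcal E$. Write $Z=Z(f)$ and $r_Q=t+\|g-\hat g_Q\|_Q$. For $x\in\mathbb R$ and $\zeta\sim\mathcal N(0,1)$,
$$\mathbb E\,e^{x+t\zeta-t^2/2}=e^x,\qquad\mathbb E\big(e^{x+t\zeta-t^2/2}-1\big)^2=e^{2x}\psi(t^2)+\psi(x)^2\le(2t^2+x^2)e^{2|x|}.$$
If $m_Q>0$, the term of $Y$ belonging to $Q$ thus has mean $\pi_QZ$. A sum of a Poisson$(m)$ number of independent copies of $X$ has variance $m\,\mathbb EX^2$, and $\hat Z_Q\le e^{r_Q}\pi_QZ$. Hence the variance of that term, divided by $Z^2$, is at most
$$V_Q:=2\pi_Q^2r_Q^2e^{4r_Q}/m_Q.$$
Different leaves contribute independently.

**Coarse leaves.** By (9), $r_Q\le A_1b_Q+9/8$. Using $r_Q^2\le e^{r_Q}$ and $1/q_Q\le e^{b_Q}$, we get $V_Q\le600\pi_Q^2e^{Kb_Q/4}$. Since $Kb_Q\ge\beta\ge\epsilon$, (10) and (7) give $\pi_Q\le e^{\epsilon-Kb_Q}$. Therefore
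$$\sum_{\text{coarse}}V_Q\le600\,e^{\epsilon-3\beta/4}\le6\cdot10^{-4}e^{-2\epsilon}\min\{\epsilon,1\}^2.\tag{12}$$

**Fine leaves when $\epsilon>1$.** Here $\beta\le23\epsilon$, so (9) gives $\|g-\hat g_Q\|_Q\le\epsilon/2$ on fine leaves. Thus $|\log(\mathbb EY/Z)|\le\epsilon/2$, and (12) gives $\mathrm{Var}[Y]\le6\cdot10^{-4}(\mathbb EY)^2$. By Chebyshev's inequality, $|Y/\mathbb EY-1|\le1/4$ with probability at least $0.99$. On that event, $|\log(Y/Z)|\le\epsilon$.

**Fine leaves when $\epsilon\le1$.** We first control the noise of Step 2 without a union bound. Given Step 1, write the node errors in $Q$ as $s_Q\xi_Q$. Here $\xi=(\xi_Q)$ is a standard Gaussian vector, and $s_Q\le\min\{t,b_Q/\sqrt L\}$. With $C_4=2\,\mathbb E\,e^{11(1+\Gamma\|\xi_Q\|_2)}$, Markov's inequality shows that
$$\mathcal G=\Big\{\xi':\sum_{\text{fine}}\pi_Qe^{11(1+\Gamma\|\xi'_Q\|_2)}\le C_4\Big\}$$
has Gaussian measure at least $1/2$. For any such set, Gaussian isoperimetry (Borell 1975) gives $\mathbb P(\mathrm{dist}(\xi,\mathcal G)>u)\le e^{-u^2/2}$. So with probability at least $1-\delta^2\ge1-\delta/4$, we can write $\xi=\xi'+\xi''$ with $\xi'\in\mathcal G$ and $\|\xi''\|_2\le2\sqrt L$.

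On this event, let $a_Q$ be as in Lemma 2 for $f$, and set
$$v_Q=1+\Gamma\|\xi_Q'\|_2,\qquad\alpha_Q=a_Q+\Gamma\|\xi''_Q\|_2/\sqrt L.$$
Then
$$r_Q\le\alpha_Qb_Q+tv_Q,\qquad\sum_{\text{fine}}\alpha_Q^2\le A_1^2,\qquad\sum_{\text{fine}}\pi_Qe^{11v_Q}\le C_4.\tag{13}$$
In addition, (10) and (7) give
$$\pi_Qb_Qe^{Kb_Q/2}\le\psi(\epsilon)/K\le2\epsilon/K.\tag{14}$$
Call a fine leaf *type I* if $\alpha_Qb_Q\ge tv_Q$, and *type II* otherwise.

For type I, we have $r_Q\le2\alpha_Qb_Q\le2A_1b_Q$ and $m_Q\ge q_Q\ge e^{-b_Q}$. By (13) and (14),
$$\sum_{\rm I}V_Q\le8\sum_{\rm I}\alpha_Q^2\big(\pi_Qb_Qe^{Kb_Q/2}\big)^2\le\frac{32A_1^2\epsilon^2}{K^2}\le10^{-4}\epsilon^2.$$
Using $e^r\le2+r^2e^r$ and $b\le e^b$, we similarly obtain
$$\sum_{\rm I}\pi_Qe^{r_Q}\le2+4\sum_{\rm I}\alpha_Q^2\,\pi_Qb_Qe^{(2A_1+1)b_Q}\le2+\frac{8A_1^2}K\le3.$$

For type II, we have $t>0$ and $r_Q\le2tv_Q\le2v_Q$, so $\sum_{\rm II}\pi_Qe^{r_Q}\le C_4$. Together with the previous display, this gives $\hat Z_{\rm fine}\le(C_4+3)Z$. Hence
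$$m_Q\ge\frac{C_2t^2\pi_Qe^{-r_Q}}{(C_4+3)\epsilon^2}.$$
Substituting into $V_Q$ and using (13),
$$\sum_{\rm II}V_Q\le\frac{8(C_4+3)\epsilon^2}{C_2}\sum_{\rm II}\pi_Qv_Q^2e^{10v_Q}\le\frac{8(C_4+3)C_4}{C_2}\epsilon^2\le10^{-4}\epsilon^2$$
for large enough $C_2$.

Combining these bounds with (12), we have $\mathbb EY=Z$ and $\mathrm{Var}[Y]\le10^{-3}\epsilon^2Z^2$. With probability at least $0.99$, it follows that $|Y/Z-1|\le\epsilon/2$, and so $|\log(Y/Z)|\le\epsilon$.

**Conclusion.** In both cases, Hoeffding's inequality shows that the median fails with probability at most $\delta/4$ for large enough $C_3$. The three failure probabilities sum to less than $\delta$. ∎

### B.4 Proof of Theorem 4

Denote the prescribed function by $f_0$, and let $\pi$, $N$ and $H$ refer to it. Let $f\in\mathcal H^\nu(B)$ be the function actually queried. We construct a *verifier* with two properties:

- If $f=f_0$, it halts after $O(N+H)$ queries on average.
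- If $|\log(Z(f)/Z(f_0))|>\epsilon$, it halts with probability at most $1/2$.

This suffices. Run $\lceil\log_2(2/\delta)\rceil$ independent verifiers in sequence, alternating their queries with those of Algorithm 1 at confidence $\delta/2$. If all the verifiers halt first, output $Z(f_0)$. Otherwise, use the output of Algorithm 1. The combination is $(\epsilon,\delta)$-correct, and its expected cost at $f_0$ is $O((N+H)L)$.

**Reduction to two conditions.** Let $u=-\lambda(f-f_0)$, which we observe with noise variance $\tau^2$. Let $\Psi(x)=e^x-1-x\ge0$. Since $Z(f)/Z(f_0)=\int e^ud\pi$, Jensen's inequality gives
$$\int u\,d\pi\le\log\frac{Z(f)}{Z(f_0)}=\log\Big(1+\int u\,d\pi+\int\Psi(u)\,d\pi\Big).$$
So if $|\log(Z(f)/Z(f_0))|>\epsilon$, at least one of the following holds:
$$\text{(i) }\ \Big|\int u\,d\pi\Big|>\frac\epsilon2,\qquad\qquad\text{(ii) }\ \int\Psi(u)\,d\pi>\frac{\psi(\epsilon)}2.$$

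Starting from $D$, split $K$-influential cubes until none remains, and let $\mathcal P$ be the resulting partition. This requires no queries. Its cubes satisfy (10), and Lemma 3(a) gives $|\mathcal P|\le CN$ and $\tau^2\sum_{\mathcal P}b_Q^{-2}\le CH$. Let $a_Q$ be as in Lemma 2 for $f-f_0$.

**Checks.** Suppose that we can draw copies of an estimator with mean $\theta$ and variance at most $\rho^2/16$. A *check with tolerance $\rho$* averages $2^i$ fresh copies in round $i=1,2,\dots$, and halts as soon as an average lies in $[-\rho/2,\rho/2]$.

By Chebyshev's inequality, the average in round $i$ is more than $\rho/2$ away from $\theta$ with probability at most $2^{-i-2}$. Hence a check uses at most three copies on average if $\theta=0$, and halts with probability at most $1/4$ if $|\theta|>\rho$. The verifier runs the checks below in turn, and halts when all of them have halted.

**Checking (i).** For $Q\in\mathcal P$, draw $\mathbf x\sim\pi(\cdot\mid Q)$, and observe $u$ once at $\mathbf x$ and once at each node. Writing $\tilde u$ for the noisy values, the variable
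$$\tilde u(\mathbf x)-I_Q\tilde u(\mathbf x)+\int I_Q\tilde u\;d\pi(\cdot\mid Q)$$
has mean $\int u\,d\pi(\cdot\mid Q)$ and variance at most $a_Q^2b_Q^2+C\tau^2$. Average $1+\lfloor C_5\pi_Q\tau^2/\epsilon^2\rfloor$ copies, multiply by $\pi_Q$, and sum over $Q$. This gives an unbiased estimator of $\int u\,d\pi$ that uses $O(N+H)$ queries.

By (7) and (10), $\psi(\pi_QKb_Q)\le\psi(\epsilon)$, so $\pi_Qb_Q\le\epsilon/K$. The variance is therefore at most
$$A^2\epsilon^2/K^2+C\epsilon^2/C_5\le\epsilon^2/64$$
for large enough $C_5$. We run a check on this estimator with tolerance $\epsilon/2$. Under (i), it halts with probability at most $1/4$.

**Checking (ii).** We use random tolerances, in the spirit of Levin's work investment strategy (see Goldreich 2017). Let
$$\rho_0=\frac\epsilon{16\Gamma},\qquad F_Q(x)=\frac{16\pi_Q\Psi(2\Gamma x)}{\psi(\epsilon)}\quad(x\ge0),\qquad\rho_Q=\max\{\rho_0,F_Q^{-1}(E_Q)\},$$
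where the $E_Q$ are independent standard exponential variables. At each node of $Q$, run a check with tolerance $\rho_Q$, using the average of $1+\lceil16\tau^2/\rho_Q^2\rceil$ observations of $u$ as the estimator.

Let $\theta_Q$ be the largest value of $|u|$ at a node of $Q$. On $Q$ we have $|u|\le\Gamma\theta_Q+a_Qb_Q$, and hence
$$\Psi(u)\le\Psi(|u|)\le\Psi(2\Gamma\theta_Q)+\Psi(2a_Qb_Q).$$
Since $\Psi(\theta x)\le\theta^2\psi(x)$ for $\theta\in[0,1]$ and $x\ge0$, (10) gives
$$\sum_Q\pi_Q\Psi(2a_Qb_Q)\le(2A/K)^2\psi(\epsilon)\le\psi(\epsilon)/8.$$
Cubes with $\theta_Q\le\rho_0$ contribute at most $\Psi(\epsilon/8)\le\psi(\epsilon)/8$ to $\sum_Q\pi_Q\Psi(2\Gamma\theta_Q)$. Thus (ii) implies
$$\sum_{Q:\,\theta_Q>\rho_0}F_Q(\theta_Q)>4.$$
For these cubes, $\theta_Q>\rho_Q$ exactly when $E_Q<F_Q(\theta_Q)$. So with probability at least $1-e^{-4}$, some node exceeds its tolerance. Under (ii), the verifier therefore halts with probability at most $e^{-4}+1/4<1/2$.

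**Cost of checking (ii) at $f_0$.** Since $\mathbb P(\rho_Q\le x)\le\min\{1,F_Q(x)\}$ and $\Psi(x)\le x^2e^x$,
$$\mathbb E[\rho_Q^{-2}]=\int_{\rho_0}^\infty\frac{2\,\mathbb P(\rho_Q\le x)}{x^3}\,dx\le\frac1{b_Q^2}+\frac{C\pi_Q}{\psi(\epsilon)}\int_{\rho_0\le x\le b_Q}\frac{e^{2\Gamma x}}x\,dx.$$
The part of the last integral with $x\le1$ is $O(1/\epsilon)$. The part with $x>1$ is at most $e^{2\Gamma b_Q}\le\psi(Kb_Q)/b_Q^2$, by (7) and $b^2\le\psi(2b)$. Using (10), we obtain
$$\mathbb E[\rho_Q^{-2}]\le C\big(b_Q^{-2}+\pi_Q\epsilon^{-2}\big).$$
The expected cost of these checks is therefore $O\big(\sum_{\mathcal P}(1+\tau^2\mathbb E[\rho_Q^{-2}])\big)=O(N+H)$. ∎

## C Proofs for the Examples

**The function $f=0$.** All cubes of level $j$ are influential if $2^{-jd}\psi(b_j)>\psi(\epsilon)$, and none is otherwise. For fixed $\epsilon$, the last influential level has $b_j=\Theta(\log\lambda)$ and $N_j=\Theta((\lambda/\log\lambda)^{d/\nu})$. This level dominates both $N$ and $H$, so Theorems 1 and 4 give the first row of Table 1.

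**Proof of Corollary 1.** Choose a level $i$ such that $b_i\le1$, $U$ is a union of level-$i$ cubes, and $p$ varies by at most a factor of two on each level-$i$ cube $V$. Let $p_V=\inf_Vp$ and $h_V^*=(\epsilon/(\lambda p_V))^{1/(\nu+d)}$.

For $Q\subseteq V$, we have $\pi_Q\psi(b_Q)=\Theta(\lambda p_Vh_Q^{\nu+d})$. So $Q$ is influential if $h_Q\ge Ch_V^*$, and is not if $h_Q\le ch_V^*$. Moreover,
$$\mu(V)(h_V^*)^{-d}=\Theta\Big((\lambda/\epsilon)^\gamma\int_Vp^\gamma\Big).$$
For small $\epsilon$, the cube $V$ contains this many influential cubes up to a constant factor. It also contains a constant fraction of this number of disjoint sets $Q^*$ with $Q$ influential. The boundedly many cubes of level below $i$ are negligible. The claims follow from (5) and Theorem 3. ∎

**Proof of Corollary 2.** We have $p(\mathbf x)\le C\lambda^{d/2}e^{-c\lambda\|\mathbf x-\mathbf x^*\|^2}$ on $D$, and $p\ge c\lambda^{d/2}$ within distance $\lambda^{-1/2}$ of $\mathbf x^*$. At a level with side $h$, let $z=h\sqrt\lambda\,M^{1/d}$, so that $\lambda^{d/2}h^db_j=\epsilon z^{\nu+d}$.

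Let $Q$ be at distance $r\ge C'h$ from $\mathbf x^*$, with $C'$ large. Since $\nu\ge2$, we have $b_Q\le\lambda h^2\le c\lambda r^2/2$. Using $\psi(b)\le be^b$,
$$\pi_Q\psi(b_Q)\le C\epsilon z^{\nu+d}e^{-c\lambda r^2/2}.$$
Such a cube can be influential only if $\lambda r^2\le C\log_+(Cz)$. Hence
$$N_j\le C\big(1+Mz^{-d}\log_+^{d/2}(Cz)\big).$$
Since $z$ halves from one level to the next, summing gives $N\le C(\Lambda+M)$. We also have $N_j\le C(1+M)\le C/\epsilon$, so levels with $b_j>1$ contribute $O(\tau^2/\epsilon)$ to $H$. The others contribute $O(\tau^2/\epsilon^2)$, as in Lemma 3(b). Thus $H=\Theta(\tau^2/\epsilon^2)$.

If $M$ is bounded, then $N_{\max}\ge1\ge cM$. If $M$ is large, take the level with $z\in[C'',2C'')$ for a large constant $C''$. At least $cM$ of its cubes lie within distance $\lambda^{-1/2}$ of $\mathbf x^*$. Each has $\pi_Qb_Q=\Omega(\epsilon z^{\nu+d})$, which exceeds $\psi(\epsilon)$. So again $N_{\max}\ge cM$. Theorems 1, 3 and 4 complete the proof. ∎

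**Proof of Corollary 3.** Let $\Delta=f-\min f$. We have $\|\nabla f\|^2\le C\Delta$ on $D$. Near the minimizers this follows by taking a gradient step, which stays inside $D$, and elsewhere it follows by compactness. Consequently,
$$\Delta(\mathbf y)\le2\Delta(\mathbf x)+C\|\mathbf x-\mathbf y\|^2.\tag{15}$$
In particular, $\kappa\le d/2\le d/\nu$ and $c\lambda^{-d/2}\le\int e^{-\lambda\Delta}d\mu\le1$.

An influential cube of side $h$ has $b_Q>\epsilon$ and $\lambda\inf_Q\Delta\le b_Q+C\log\lambda$. By (15) and $h^2\le h^\nu$, it is contained in $\{\Delta\le Ch^\nu\log\lambda\}$. Since $h\ge c\lambda^{-1/\nu}$, we get, uniformly in $j$,
$$N_j\le\lambda^{o(1)}h^{\nu\kappa-d}\le\lambda^{d/\nu-\kappa+o(1)}.$$
There are $O(\log\lambda)$ levels, and $H\le\tau^2(1+N)/\epsilon^2$. Theorem 3 gives the upper bound.

For the lower bound, take a level with $b_j=\Theta(\log^2\lambda)$. By (15), any of its cubes that meets $\{\Delta\le1/\lambda\}$ has $\pi_Q\ge c\min\{h,\lambda^{-1/2}\}^d=\lambda^{-O(1)}$. Such a cube is influential, because $\psi(b_j)$ is superpolynomial in $\lambda$. Hence
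$$N_j\ge h^{-d}\mu\{\Delta\le1/\lambda\}=\lambda^{d/\nu-\kappa+o(1)}.$$
Since $H\ge\tau^2N_j/b_j^2$, Theorem 1 completes the proof. ∎
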